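\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,array}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\rvz}{\mathbf{z}}
\newcommand{\xag}[1]{\vx_{#1}^{ag}}
\newcommand{\xmd}[1]{\vx_{#1}^{md}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
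\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\loge}{\log\frac{\e}{\delta}}

\begin{document}
\title{A Short Convergence Proof for Stochastic Nesterov Acceleration under Relaxed Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Lin proved that stochastic Nesterov's Accelerated Gradient Descent converges with high probability at the rate $\tilde{\mathcal{O}}(1/T^2+\sqrt{(A+B+C)/T})$ on convex $(L_0,L_1,L_2)$-smooth functions. Here $T$ is the horizon and $A,B,C$ are the parameters of a sub-Gaussian relaxed affine-variance noise.
We give a short, self-contained proof of this theorem for the same algorithm, step sizes and assumptions.
It rests on one deterministic lemma about a single iteration and one Chernoff bound.
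The proof allows a wider range of step sizes, lowers the failure probability from $3\delta$ to $\delta$, and gives a rate with no $\log T$ factor for a suitable step size.
The same lemma yields the deterministic $\mathcal{O}(1/T^2)$ rate and a guarantee for noise with only a second moment.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
\label{problem}
\min_{\vx\in\R^d} f(\vx),
\end{align}
where $f$ is convex and differentiable, has minimum value $f^*$, and is accessed through exact or stochastic gradients.

When $\nabla f$ is Lipschitz, $T$ steps of Nesterov's Accelerated Gradient Descent (NAG) reduce the function value gap to $\mathcal{O}(1/T^2)$ \cite{nesterov}. Its stochastic version (SNAG) reaches $\mathcal{O}(1/T^2+\sigma/\sqrt{T})$ under noise of variance $\sigma^2$ \cite{lan,ghadimi}.
Starting with \cite{zhang}, many authors have allowed the curvature to grow away from the minimizers. Yu and Lin \cite{yulin} use the following condition.

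\begin{definition}[$(L_0,L_1,L_2)$-smoothness \cite{yulin}]
\label{def}
Fix $L_0,L_1,L_2\geq0$, $p\in[0,2)$ and $q\geq0$, and put $K=\max\{L_1,L_2\}$. We call $f$ $(L_0,L_1,L_2)$-smooth when all $\vx,\vh\in\R^d$ with $K\norm{\vh}\leq1$ satisfy
\begin{align*}
\norm{\nabla f(\vx+\vh)-\nabla f(\vx)}\leq\big(L_0+L_1\norm{\nabla f(\vx)}^p+L_2(f(\vx)-f^*)^q\big)\norm{\vh}.
\end{align*}
\end{definition}

Their main result \cite[Theorem 2]{yulin} is that SNAG, without clipping, projection or restarts, keeps its accelerated rate on this class with high probability.
The difficulty is that the descent inequality has a usable constant only at points with a bounded gap, and holds only for short steps. So one must bound both the gap at each query point and the length of each stochastic step.
For the first task, \cite{yulin} expands the momentum into all past gradients and carries their weighted squared norms through two nested inductions. For the second, it bounds every noise vector by a union bound. Two further martingale estimates complete the proof.

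We show that the usual potential function does both tasks, one iteration at a time. The contributions are the following.
\begin{enumerate}
\item \emph{The query point.} Replacing the auxiliary iterate by a minimizer in the formula for the query point gives a nearby point, whose gap is bounded by convexity. It follows that the gap at the query point is at most twice the potential. No past gradient enters.
\item \emph{The step length.} A noise vector large enough to invalidate the descent inequality also pushes the right-hand side of the usual potential recursion above the level we wish to maintain. Once the potential is truncated at that level, the recursion therefore holds for \emph{every} noise vector.
\item These two facts form Lemma \ref{key}. With one Chernoff bound they give Theorem \ref{thm2}, which contains \cite[Theorem 2]{yulin} with its exact step size and explicit bound (Corollary \ref{cor}).
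\item The same lemma gives \cite[Theorem 1]{yulin}. It also covers generalized smoothness with only a second-moment condition on the noise, a case that Yu and Lin note is outside their analysis.
\end{enumerate}
We do not revisit their results for Lipschitz smooth or non-convex objectives.

Section \ref{related} reviews earlier proofs and Section \ref{prelim} fixes the assumptions. Sections \ref{deterministic}, \ref{stochastic} and \ref{variance} treat exact gradients, sub-Gaussian noise and finite-variance noise, in that order. Two standard facts are proved in the appendix.

\section{Related work}
\label{related}

\textbf{Acceleration under generalized smoothness}
Li et al.\ \cite{li} introduced the initial weight $A_0=1/\beta$ used below. They also introduced the control of the query point through past gradients, which \cite{yulin} extends to noisy gradients.
Other deterministic analyses split the time axis in two \cite{mirror} or use a continuity argument in the step size \cite{tyurin}.
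Our potential is the standard one \cite{acceleration}, and the comparison point $\vu$ in Lemma \ref{key} is familiar from classical proofs that the potential decreases \cite{tseng}. We use $\vu$ also as the base point of a descent inequality.

\textbf{Relaxed affine-variance noise and concentration}
The noise model originates in \cite{khaled}. Under $(L_0,L_1)$-smoothness, \cite{yuhonglin} obtained high-probability bounds for it with a non-accelerated $1/T$ term.
Stopping a process when it leaves a sublevel set is used for SGD in \cite{li}. Bounding the whole stochastic error through one moment generating function is the approach of \cite{liu} under global smoothness. We borrow both devices.

\textbf{Other accelerated stochastic methods}
Recent work treats methods with restarts, clipping, projections or adaptive weights \cite{dvinskikh,lobanov,bakkali,everest}. These papers obtain a sharper dependence on the problem parameters than we seek, and some allow heavy tails. Their algorithms and function classes differ from those of \cite{yulin}.
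The proofs closest to ours are in \cite{lobanov} and \cite{bakkali}. Both stop a recursion whose error has one linear and one quadratic noise term, as ours does. Moreover, \cite[Lemma 5]{lobanov} bounds the gap at the query point from the potential, using projection onto a bounded set.
Lemma \ref{key} makes this scheme work without projection or clipping, and we are not aware of an earlier version of it. Table \ref{table} compares the arguments.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{How the closest proofs handle each step.}
\label{table}
\vspace{4pt}
\begin{tabular}{|P{2cm}|P{4.3cm}|P{3.2cm}|P{4.5cm}|}
\hline
 & \textbf{Query point} & \textbf{Step length} & \textbf{Accumulated noise}\\
\hline
\cite{yulin} & weighted sum over all past gradients & union bound on the noise & two martingales, each with a union bound over time\\
\hline
\cite{lobanov} & projection onto a bounded set & clipped, projected update & maximal Freedman inequalities\\
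\hline
\cite[Thm 1]{bakkali} & two potentials, averaging of past iterates & clipped update & Freedman's inequality with a union bound over time\\
\hline
Thm \ref{thm2} & current potential & implied by the recursion & one Chernoff bound\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{prelim}
The assumptions are those of \cite{yulin}. The norm is Euclidean, and each oracle call returns $\nabla f_{\rvz}(\vx;\rvz)$ for a fresh independent sample $\rvz$. For constants $A,B,C\geq0$, write
\begin{align*}
\Delta(\vx)=f(\vx)-f^*,\qquad v(\vx)=A\Delta(\vx)+B\norm{\nabla f(\vx)}^2+C.
\end{align*}

\begin{assumption}[Minimizer]
\label{a1}
Problem \eqref{problem} has a solution $\vx^*$.
\end{assumption}
\begin{assumption}[Unbiasedness]
\label{a2}
For every $\vx$, $\E_{\rvz}[\nabla f_{\rvz}(\vx;\rvz)]=\nabla f(\vx)$.
\end{assumption}
\begin{assumption}[Sub-Gaussian relaxed affine variance]
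\label{a3}
For every $\vx$,
\begin{align*}
\E_{\rvz}\exp\big(\norm{\nabla f_{\rvz}(\vx;\rvz)-\nabla f(\vx)}^2/v(\vx)\big)\leq\e.
\end{align*}
If $v(\vx)=0$, this means that the oracle is almost surely exact at $\vx$.
\end{assumption}
\begin{assumption}[Relaxed affine variance in expectation]
\label{a4}
For every $\vx$,
\begin{align*}
\E_{\rvz}\norm{\nabla f_{\rvz}(\vx;\rvz)-\nabla f(\vx)}^2\leq v(\vx).
\end{align*}
\end{assumption}

\textbf{Notations}
We set $1/0=\infty$ and $0^0=1$, and exclude the case $L_0=L_1=L_2=0$, in which $f$ is constant.
Expectation given the first $t-1$ samples is written $\E_t$.
The symbol $\tilde{\mathcal{O}}$ hides powers of $\log(\e T/\delta)$ and constants depending on the smoothness parameters and the initial point.
We use three non-decreasing functions of $\mu\geq0$, the first of which is taken from \cite{yulin}:
\begin{align*}
g(\mu)&=4L_0\mu+(2-p)\big((2p)^{p/2}\,2L_1\mu\big)^{\frac{2}{2-p}}+4L_2\mu^{q+1}+8(L_1+L_2)^2\mu^2,\\
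\ell(\mu)&=L_0+L_1g(\mu)^{p/2}+L_2\mu^q,\\
\cL(\mu)&=\max\{2\ell(2\mu),\,8K^2\mu\}.
\end{align*}

\section{Convergence of NAG with exact gradients}
\label{deterministic}
Algorithm \ref{alg} restates Algorithms 1 and 2 of \cite{yulin}, which differ only in the choice of $\vg_t$.

\begin{algorithm}[H]
\caption{NAG and SNAG}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $\xag{0}=\vx_0$, step sizes $\beta,\lambda_1,\dots,\lambda_T>0$; set $B_0=0$, $A_0=1/\beta$.
\For{$t=1,\dots,T$}
\State $B_t=B_{t-1}+\frac12\big(1+\sqrt{4B_{t-1}+1}\big)$ and $A_t=B_t+1/\beta$;
\State $\xmd{t}=\frac{A_{t-1}}{A_t}\xag{t-1}+\big(1-\frac{A_{t-1}}{A_t}\big)\vx_{t-1}$;
\State $\vg_t=\nabla f(\xmd{t})$ for NAG, or $\vg_t=\nabla f_{\rvz}(\xmd{t};\rvz_t)$ for SNAG;
\State $\vx_t=\vx_{t-1}-\lambda_t\vg_t$ and $\xag{t}=\xmd{t}-\beta\vg_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $a_t=A_t-A_{t-1}$ and $w_t=\beta A_t$, so that $w_0=1$ and $w_t=w_{t-1}+\beta a_t$. The following standard fact is checked in Appendix \ref{omitted}.

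\begin{lemma}
\label{weights}
For $t\geq1$, we have $w_t=1+\beta a_t^2$ and $t/2\leq a_t\leq t$.
\end{lemma}

\subsection{Convergence results}
\begin{theorem}
\label{thm1}
Let $f$ be convex and $(L_0,L_1,L_2)$-smooth, let Assumption \ref{a1} hold, and put $\cC_1=\Delta(\vx_0)+\frac12\norm{\vx_0-\vx^*}^2$. Then NAG with $\beta\leq1/\cL(\cC_1)$ and $\lambda_t=\beta a_t$ satisfies
\begin{align*}
f(\xag{T})-f^*\leq\frac{4\cC_1}{\beta T^2}.
\end{align*}
\end{theorem}

The step sizes of \cite{yulin} are defined when $L_1+L_2>0$, in terms of
\begin{align*}
\cF(H)=H+\frac{\sqrt{g(H)}}{L_1+L_2}+\frac{\ell(H)}{2(L_1+L_2)^2}.
\end{align*}
Since $\sqrt{g(\mu)}\geq\sqrt8(L_1+L_2)\mu$, we have $\cF(H)\geq\sqrt8H$ and then $\sqrt{g(\cF(H))}\geq8KH$. Hence
\begin{align}
\label{compare}
2H\leq\cF(H),\qquad \cL(H)\leq\max\Big\{2\ell(\cF(H)),\,K\sqrt{g(\cF(H))}\Big\}.
\end{align}
With $\cF_1=\cF(\cC_1)$, \cite[Theorem 1]{yulin} takes
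\begin{align*}
1/\beta=2\ell(\cF_1)+2(L_1+L_2)\sqrt{g(\cF_1)}+16\cC_1^2(L_1+L_2)^4.
\end{align*}
By \eqref{compare}, Theorem \ref{thm1} covers this choice, and it gives the same explicit bound.

\subsection{Proof of Theorem \ref{thm1}}
The first lemma is the only place where Definition \ref{def} is used. It is the usual self-bounding argument; compare \cite[Lemma 3.5]{li} and \cite[Appendix B]{yulin}.

\begin{lemma}
\label{local}
Let $f$ be as in Theorem \ref{thm1}, $H\geq0$ and $\beta\leq1/\cL(H)$. If $\Delta(\vx)\leq2H$, then
\begin{align}
\label{gradient}
\norm{\nabla f(\vx)}^2\leq g(2H),\qquad \beta\norm{\nabla f(\vx)}^2\leq\Delta(\vx),
\end{align}
and
\begin{align}
\label{descent}
\Delta(\vx+\vh)\leq\Delta(\vx)+\ip{\nabla f(\vx)}{\vh}+\frac{\norm{\vh}^2}{4\beta}\qquad\text{whenever }\norm{\vh}^2\leq8\beta H.
\end{align}
\end{lemma}
\begin{proof}
Write $G=\norm{\nabla f(\vx)}$, $\Delta=\Delta(\vx)$ and $L=L_0+L_1G^p+L_2\Delta^q$. Integrating Definition \ref{def} along a segment gives
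\begin{align}
\label{raw}
0\leq\Delta(\vx+\vh)\leq\Delta+\ip{\nabla f(\vx)}{\vh}+\tfrac L2\norm{\vh}^2\qquad\text{if }K\norm{\vh}\leq1.
\end{align}
If $G>0$, consider $\vh=-2\Delta\nabla f(\vx)/G^2$. Either $K\norm{\vh}>1$, that is, $G<2K\Delta$, or \eqref{raw} gives $G^2\leq2L\Delta$. So in all cases
\begin{align}
\label{self}
G^2\leq\max\{2L,4K^2\Delta\}\,\Delta\leq\tfrac14G^2+\tfrac12g(\Delta),
\end{align}
where the last step uses Young's inequality in the form
\begin{align*}
2L_1\Delta G^p\leq\tfrac14G^2+\big(1-\tfrac p2\big)\big((2p)^{p/2}\,2L_1\Delta\big)^{\frac2{2-p}}.
\end{align*}
Thus $G^2\leq g(2H)$ and $L\leq\ell(2H)$, so that $\max\{2L,8K^2H\}\leq1/\beta$. Inserting this in \eqref{self} and \eqref{raw} gives the other two claims.
\end{proof}

We state the main lemma for arbitrary vectors $\vg_t$, so that it serves both algorithms. Let $\lambda_t=c\beta a_t$ with $0<c\leq1$, and let $\vxi_t=\vg_t-\nabla f(\xmd{t})$. Define the potential and two error terms by
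\begin{gather*}
\Phi_t=w_t\Delta(\xag{t})+\frac1{2c}\norm{\vx_t-\vx^*}^2,\\
X_t=\beta a_t\ip{\vxi_t}{\vx^*-\vx_{t-1}},\qquad Y_t=\beta w_t\norm{\vxi_t}^2.
\end{gather*}
Since $\beta a_t^2\leq w_t$, the Cauchy--Schwarz inequality gives
\begin{align}
\label{XY}
X_t^2\leq2c\,\Phi_{t-1}Y_t.
\end{align}

\begin{lemma}
\label{key}
Let $f$ be as in Theorem \ref{thm1}, $\beta\leq1/\cL(H)$ and $\Phi_{t-1}\leq H$. Then:
\begin{enumerate}
\item[(i)] $\Delta(\xmd{t})\leq2\Phi_{t-1}$;
\item[(ii)] if $\Phi_{t-1}+X_t+Y_t\leq H$, then $\Phi_t\leq\Phi_{t-1}+X_t+Y_t$.
\end{enumerate}
In particular, $\min\{\Phi_t,H\}\leq\Phi_{t-1}+X_t+Y_t$ for every value of $\vg_t$.
\end{lemma}
\begin{proof}
(i) Put $\vr=\vx_{t-1}-\vx^*$ and $\alpha=a_t/A_t\in(0,1)$. By Lemma \ref{weights}, $\alpha=\beta a_t/(1+\beta a_t^2)\leq\sqrt\beta/2$. Split the query point as
\begin{align*}
\xmd{t}=\vu+\alpha\vr,\qquad \vu=(1-\alpha)\xag{t-1}+\alpha\vx^*.
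\end{align*}
Convexity gives $\Delta(\vu)\leq(1-\alpha)\Delta(\xag{t-1})\leq H$. Also $\norm{\alpha\vr}^2\leq\beta\norm{\vr}^2/4\leq\beta H/2$, so Lemma \ref{local} applies at $\vu$. By \eqref{descent}, Young's inequality and \eqref{gradient},
\begin{align*}
\Delta(\xmd{t})\leq\Delta(\vu)+\beta\norm{\nabla f(\vu)}^2+\frac{\norm{\alpha\vr}^2}{2\beta}
\leq2\Delta(\xag{t-1})+\frac{\norm{\vr}^2}{8}\leq2\Phi_{t-1}.
\end{align*}

(ii) By \eqref{XY}, $|X_t|\leq\Phi_{t-1}+Y_t/2$. The hypothesis therefore bounds the noise:
\begin{align*}
\beta\norm{\vxi_t}^2\leq Y_t\leq2(\Phi_{t-1}+X_t+Y_t)\leq2H.
\end{align*}
By (i) and \eqref{gradient}, also $\beta\norm{\nabla f(\xmd{t})}^2\leq2H$. Hence $\norm{\beta\vg_t}^2\leq8\beta H$, and \eqref{descent} applies to the step from $\xmd{t}$ to $\xag{t}$. The rest is the classical computation:
\begin{align*}
w_t\Delta(\xag{t})&\leq w_t\Delta(\xmd{t})-\beta w_t\ip{\nabla f(\xmd{t})}{\vg_t}+\tfrac14\beta w_t\norm{\vg_t}^2,\\
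w_t\Delta(\xmd{t})&\leq w_{t-1}\Delta(\xag{t-1})+\beta a_t\ip{\nabla f(\xmd{t})}{\vr},\\
\tfrac1{2c}\norm{\vx_t-\vx^*}^2&\leq\tfrac1{2c}\norm{\vr}^2-\beta a_t\ip{\vg_t}{\vr}+\tfrac12\beta w_t\norm{\vg_t}^2.
\end{align*}
The first line is \eqref{descent}. The second combines the convexity inequality $\Delta(\xmd{t})\leq\Delta(\vu)+\ip{\nabla f(\xmd{t})}{\alpha\vr}$ with the bound on $\Delta(\vu)$ and $w_t\alpha=\beta a_t$. The third expands the square and uses $c\beta a_t^2\leq w_t$. Their sum is
\begin{align*}
\Phi_t\leq\Phi_{t-1}+X_t+\beta w_t\big(\ip{\vxi_t}{\vg_t}-\tfrac14\norm{\vg_t}^2\big),
\end{align*}
and the last bracket is at most $\norm{\vxi_t}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $c=1$ and $H=\Phi_0=\cC_1$. Here $X_t=Y_t=0$, so Lemma \ref{key}(ii) gives $\Phi_T\leq\dots\leq\Phi_0$. Divide by $w_T\geq\beta T^2/4$.
\end{proof}

\section{Convergence of SNAG under sub-Gaussian noise}
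\label{stochastic}
From now on $c=1/4$, as in \cite{yulin}. The initial potential is then
\begin{align*}
\Phi_0=\cC_2:=\Delta(\vx_0)+2\norm{\vx_0-\vx^*}^2.
\end{align*}

\subsection{Convergence results}
\begin{theorem}
\label{thm2}
Let $f$ be convex and $(L_0,L_1,L_2)$-smooth, and let Assumptions \ref{a1}--\ref{a3} hold. Fix $T\geq1$, $\delta\in(0,1)$ and numbers
\begin{align}
\label{HM}
H\geq2\cC_2+8\loge,\qquad M\geq\sqrt{2AH+Bg(2H)+C}.
\end{align}
Run SNAG with
\begin{align}
\label{step}
\beta\leq\min\Big\{\frac1{\cL(H)},\frac1{MT^{3/2}},\frac1{M^2T}\Big\},\qquad\lambda_t=\frac14\beta a_t.
\end{align}
Then, with probability at least $1-\delta$,
\begin{align}
\label{bound}
f(\xag{T})-f^*\leq\frac{8\cC_2}{4+\beta T^2}+4\beta TM^2\loge.
\end{align}
For the largest $\beta$ allowed by \eqref{step}, the right-hand side is at most
\begin{align}
\label{rate}
\frac{8\cC_2\,\cL(H)}{T^2}+\Big(8\cC_2+4\loge\Big)\frac M{\sqrt T}.
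\end{align}
\end{theorem}

With equality in \eqref{HM}, neither $H$ nor $M$ depends on $T$. For fixed $\delta$, the rate \eqref{rate} is then $\mathcal{O}(1/T^2+\sqrt{(A+B+C)/T})$, with no factor of $\log T$. The case $L_1=L_2=0$ is included.

The main theorem of Yu and Lin is the following special case. All the constants in its step size are theirs.

\begin{corollary}[{\cite[Theorem 2]{yulin}}]
\label{cor}
Let $f$, the oracle, $T$ and $\delta$ be as in Theorem \ref{thm2}, with $L_1+L_2>0$. Put
\begin{gather*}
\Lambda=\log\frac{\e T}\delta,\qquad\cH=2\cC_2+17\Lambda,\qquad\cF_2=\cF(\cH),\\
\cM=\sqrt{A\cF_2+Bg(\cF_2)+C},\qquad\kappa=595(L_1+L_2)^2\Lambda,\\
\cG_1=\max\Big\{K\big(\sqrt{g(\cF_2)}+\cM\sqrt\Lambda\big),\;4\ell(\cF_2),\;4624(L_1+L_2)^4\cC_2^2\Big\}.
\end{gather*}
Run SNAG with $\lambda_t=\beta a_t/4$ and
\begin{align*}
1/\beta=\max\big\{\cG_1,\;(\kappa\cM^2)^{2/5}T^{6/5},\;(\kappa\cM^2)^{2/3}T^{2/3},\;\cM T^{3/2},\;\cM^2T\big\}.
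\end{align*}
Then, with probability at least $1-\delta$, \eqref{bound} holds with $M=\cM$, and
\begin{align*}
f(\xag{T})-f^*\leq\tilde{\mathcal{O}}\bigg(\frac1{T^2}+\sqrt{\frac{A+B+C}T}\bigg).
\end{align*}
\end{corollary}

The explicit estimate in \cite{yulin} holds with probability $1-3\delta$. It results from inserting this $\beta$ in $8\cC_2/(\beta T^2)+\frac{17}2\beta T\cM^2\Lambda$. Each term of \eqref{bound} is at most the corresponding term here, so that estimate follows as well.

\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}
We use one standard fact about sub-Gaussian variables, a version of which appears in the proof of \cite[Lemma 2]{lns}. It is proved in Appendix \ref{omitted}.

\begin{lemma}
\label{mgf}
If $\sigma>0$, $\E Z=0$ and $\E\exp(Z^2/\sigma^2)\leq\e$, then $\E\exp(Z)\leq\exp(\sigma^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Set
\begin{align*}
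V=\beta w_TTM^2,\qquad P=2\cC_2+4V\loge.
\end{align*}
Since $w_T\geq1+\beta T^2/4$, the inequality $\Phi_T\leq P$ implies \eqref{bound}. By Lemma \ref{weights} and \eqref{step},
\begin{align*}
V\leq\beta TM^2+\beta^2T^3M^2\leq2.
\end{align*}
So $P\leq H$, and Lemma \ref{key} applies with $P$ in place of $H$. Whenever $\Phi_{t-1}\leq P$, part (i) and \eqref{gradient} give $v(\xmd{t})\leq M^2$. If $M=0$, such steps are noiseless and part (ii) gives $\Phi_T\leq\Phi_0\leq P$ almost surely. So assume $M>0$.

Let $\tau$ be the first $t\leq T$ with $\Phi_t>P$, and let $\tau=T$ if there is none. Note that $\Phi_T>P$ implies $\Phi_\tau>P$. Summing the last assertion of Lemma \ref{key} over $t\leq\tau$ gives
\begin{align}
\label{stopped}
\min\{\Phi_\tau,P\}\leq\cC_2+S,\qquad S=\sum_{t=1}^T\mathbf{1}_{\{t\leq\tau\}}(X_t+Y_t).
\end{align}

The event $\{t\leq\tau\}$ is determined by the first $t-1$ samples, and on it $\Phi_{t-1}\leq P$. On this event, Assumptions \ref{a2} and \ref{a3} and inequality \eqref{XY} give
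\begin{align*}
\E_tX_t=0,\qquad\E_t\exp(TY_t/V)\leq\e,\qquad\Big(\frac{X_t}V\Big)^2\leq\frac P{2VT}\cdot\frac{TY_t}V.
\end{align*}
Apply the Cauchy--Schwarz inequality, then Lemma \ref{mgf} to the first factor and Jensen's inequality to the second:
\begin{align*}
\E_t\exp\Big(\frac{X_t+Y_t}{2V}\Big)\leq\big(\E_t\e^{X_t/V}\big)^{1/2}\big(\E_t\e^{Y_t/V}\big)^{1/2}\leq\exp\Big(\frac P{4VT}+\frac1{2T}\Big).
\end{align*}
Off this event the $t$-th term of $S$ is zero. Conditioning successively, we get $\E\,\e^{S/(2V)}\leq\e^{P/(4V)+1/2}$. By \eqref{stopped} and Markov's inequality,
\begin{align*}
\Prob(\Phi_T>P)\leq\Prob(S\geq P-\cC_2)\leq\exp\Big(\frac12-\frac{P-2\cC_2}{4V}\Big)\leq\delta.
\end{align*}
This proves \eqref{bound}.

For \eqref{rate}, put $s=M/\sqrt T$, so that $\beta TM^2\leq s$. If $s>1$, the first term of \eqref{bound} is at most $2\cC_2s$. If $s\leq1$, the largest step size has $1/(\beta T^2)=\max\{\cL(H)/T^2,s\}$. Both cases give \eqref{rate}.
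\end{proof}

It remains to check that the step size of \cite{yulin} is covered.

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{compare}, $2\cH\leq\cF_2$ and $\cL(\cH)\leq\cG_1$. So \eqref{HM} and \eqref{step} hold with $H=\cH$ and $M=\cM$, which gives \eqref{bound}. With $s=\cM/\sqrt T$,
\begin{align*}
\frac1{\beta T^2}=\max\Big\{\frac{\cG_1}{T^2},\;s^{4/5}\Big(\frac{\kappa^2}{T^2}\Big)^{1/5},\;(s^2)^{2/3}\Big(\frac{\kappa^2}{T^2}\Big)^{1/3},\;s,\;s^2\Big\}.
\end{align*}
For $s\leq1$ this is at most $\max\{\cG_1/T^2,\kappa^2/T^2,s\}$. The same two cases as above therefore give \eqref{rate} with $\max\{\cG_1,\kappa^2\}$ in place of $\cL(H)$. Finally, $\cF_2$ and $\kappa$ grow at most polynomially in $\Lambda$. Hence $\cM\leq\tilde{\mathcal{O}}(\sqrt{A+B+C})$ and $\max\{\cG_1,\kappa^2\}\leq\tilde{\mathcal{O}}(1+\cM)$, and the stated rate follows.
\end{proof}

\section{Convergence of SNAG under finite-variance noise}
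\label{variance}
Inequality \eqref{stopped} holds on every sample path. Light tails were needed only to obtain a logarithmic dependence on $1/\delta$.

\subsection{Convergence results}
\begin{theorem}
\label{thm3}
In Theorem \ref{thm2}, replace Assumption \ref{a3} by Assumption \ref{a4}, and replace the condition on $H$ by $H\geq(\cC_2+2)/\delta$. Then, with probability at least $1-\delta$,
\begin{align*}
f(\xag{T})-f^*\leq\frac1\delta\Big(\frac{4\cC_2}{4+\beta T^2}+\beta TM^2\Big).
\end{align*}
\end{theorem}
With the smallest $H,M$ and the largest $\beta$, this is again $\mathcal{O}(1/T^2+\sqrt{(A+B+C)/T})$. The constant is now polynomial in $1/\delta$.

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
Follow the proof of Theorem \ref{thm2} up to \eqref{stopped}, with $P=(\cC_2+V)/\delta\leq H$. On $\{t\leq\tau\}$ we have $\E_tX_t=0$ and $\E_tY_t\leq V/T$. Taking expectations in \eqref{stopped} gives
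\begin{align*}
P\cdot\Prob(\Phi_T>P)\leq\E\min\{\Phi_\tau,P\}\leq\cC_2+V=\delta P.
\end{align*}
On the event $\Phi_T\leq P$, divide by $w_T\geq1+\beta T^2/4$.
\end{proof}

\section{Conclusion}
For SNAG under $(L_0,L_1,L_2)$-smoothness, the classical potential bounds the gap at the next query point, and its own recursion bounds the next step. The high-probability theorem of Yu and Lin then follows from one Chernoff bound. As in \cite{yulin}, the step size depends on the horizon and the problem parameters, and we make no claim that the dependence on these parameters is optimal.

\appendix
\section{Omitted proofs}
\label{omitted}
\begin{proof}[Proof of Lemma \ref{weights}]
The number $a_t=\frac12(1+\sqrt{4B_{t-1}+1})$ solves $a_t^2=B_{t-1}+a_t$. So $B_t=a_t^2$ and $w_t=1+\beta a_t^2$. Setting $a_0=0$, we get $a_t=\frac12+(a_{t-1}^2+\frac14)^{1/2}$, which lies between $a_{t-1}+\frac12$ and $a_{t-1}+1$.
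\end{proof}

\begin{proof}[Proof of Lemma \ref{mgf}]
For all real $z$ we have $\e^z\leq z+\e^{z^2}$. This is clear for $z\geq1$, and for $z\leq1$ it follows from $\e^z\leq1+z+z^2$. If $\sigma\leq1$, Jensen's inequality then gives $\E\e^Z\leq\E\e^{Z^2}\leq\e^{\sigma^2}$. If $\sigma>1$, the bound $Z\leq\sigma^2/2+Z^2/(2\sigma^2)$ and Jensen's inequality give $\E\e^Z\leq\e^{\sigma^2/2+1/2}\leq\e^{\sigma^2}$.
\end{proof}

\end{document}
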